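# Closest targets of the slacks-based measure when the assurance region admits zero weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hori and Sekitani showed that, if an assurance region (AR) excludes zero weights, a closest target of the slacks-based measure changes a single input or output and is found by linear programming. We determine how far this extends. We assume constant returns to scale, positive data, and separate polyhedral restrictions on input and output weights that admit a positive weight vector. To each such AR we attach an integer $\kappa$. It equals 1 in their case, and otherwise it is the dimension of a face of the weight cone. For every such AR, the worst-case number of inputs and outputs that a closest target must change is exactly $\kappa$. If FPT $\ne$ W[1], the score is computable in polynomial time on a recursively enumerable class of ARs if and only if $\kappa$ is bounded on the class. On the class of all ARs with a given odd $\kappa\ge5$, the optimal exponent of the number of units in the running time is $(\kappa-1)/2$, assuming the strong exponential time hypothesis. When the number of inputs varies, omitting one lower bound from the usual ratio constraints makes it NP-hard to distinguish a score above 0.99 from a score below 0.01.

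## 1. Introduction

Data envelopment analysis (DEA), which began with Charnes et al. (1978), gives each decision making unit (DMU) an efficiency score and a target. Knowledge about the relative values of inputs and outputs enters a DEA model through an assurance region (AR), a system of constraints on the weights (Thompson et al., 1986). Such knowledge is often partial. An analyst may know that one output is worth at most twice another without being able to name a positive lower bound.

The slacks-based measure (SBM) of Tone (2001) selects a distant target, whereas a nearby one is easier to attain. Portela et al. (2003), Aparicio et al. (2007) and Tone (2010) therefore studied closest targets on the strongly efficient frontier, and Razipour-GhalehJough et al. (2020) did so under weight restrictions. The usual exact methods rely on mixed integer programming or on listing efficient faces. Aparicio et al. (2017) discuss their computational difficulty.

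The difficulty disappears when the weakly and strongly efficient frontiers agree. Building on Briec (1999), Hori and Sekitani (2024) showed this for the SBM and the related BRWZ measure under an AR that excludes zero weights. With $m$ inputs and $s$ outputs, a closest target then changes one input or output and is found by $m+s$ linear programs (LPs). Sekitani and Zhao (2023) and Hori and Sekitani (2026) obtained corresponding results for the Russell graph measure, also by ensuring positive facet normals. These results leave open what a partial AR achieves.

We answer this question for positive data and every AR of Hori and Sekitani's form that admits a positive weight vector. One integer $\kappa$, computable from the AR alone, bounds the number of changes in a closest target and the exponent in the running time of an algorithm. Our main contribution is a converse that applies to each AR individually. Given the AR, we construct data that require $\kappa$ changes and, if $\kappa\ge5$, data that encode the search for a clique of size $\lfloor(\kappa-1)/2\rfloor$. This yields a complexity dichotomy under the assumption FPT $\ne$ W[1]. We know of no earlier classification of this kind.

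Section 2 defines the models and $\kappa$. Sections 3 and 4 give the upper and lower bounds, respectively. Section 5 works through a small example, and Section 6 concludes. The proofs are collected in the appendices.

## 2. Preliminary

There are $n$ DMUs with input–output vectors $(x_j,y_j)\in\mathbb R^{m+s}_{++}$. An *item* is an input or an output. We represent $(x,y)$ by the column vector $z=(-x,y)$ and write weights as row vectors $w=(v,u)$. Unit vectors are denoted by $e_i$ and the all-ones vector by $\mathbf 1$.

An AR is a pair of matrices $(P,Q)$, which defines the cones
$$
V=\{v\ge0\mid vP\le0\},\qquad U=\{u\ge0\mid uQ\le0\},\qquad W=V\times U. \tag{1}
$$
Throughout, every AR is assumed to satisfy
$$
W\cap\mathbb R^{m+s}_{++}\ne\emptyset. \tag{2}
$$
Without (2), some item can be improved indefinitely, and no efficient target exists.

Let $W^*=\{g\mid wg\ge0\text{ for all }w\in W\}$. This cone is generated by the unit vectors and the columns of $-\operatorname{diag}(P,Q)$. With $C=\{w\in W\mid wz_j\le0\text{ for all }j\}$, the production possibility set of Hori and Sekitani (2024) is
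$$
T=\operatorname{cone}\{z_1,\dots,z_n\}-W^*=\{z\mid wz\le0\text{ for all }w\in C\}. \tag{3}
$$
Its strongly efficient frontier $\partial^s(T)$ consists of its componentwise maximal points. For $z\in T$, let $C(z)=\{w\in C\mid wz=0\}$. LP duality gives
$$
z\in\partial^s(T)\iff C(z)\text{ contains a positive vector}. \tag{4}
$$

Let $z\in T$ be the assessed unit, with $x,y>0$. For slacks $d=(d^-,d^+)\ge0$, put $g_-(d)=1-\frac1m\sum_i d_i^-/x_i$ and
$$
f_S(d)=\frac{g_-(d)}{1+\frac1s\sum_r d_r^+/y_r},\qquad
f_B(d)=g_-(d)\cdot\frac1s\sum_r\frac1{1+d_r^+/y_r}. \tag{5}
$$
The max SBM-AR score $F_S$ and the max BRWZ measure-AR score $F_B$ are the optimal values of
$$
\max\{f(d)\mid d\ge0,\ z+d\in\partial^s(T)\} \tag{6}
$$
for $f=f_S$ and $f=f_B$, respectively. If $d$ is optimal, $z+d$ is a *closest target*.

For an item $k$, let $W_k=\{w\in W\mid w_k=0\}$. We call $k$ *ignorable* if $W_k$ contains some $(v,u)$ with $v\ne0$ and $u\ne0$. Define
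$$
\kappa=\kappa(P,Q)=\max\{\dim W_k\mid k\text{ is ignorable}\}, \tag{7}
$$
with $\kappa=1$ if no item is ignorable. An ignorable item has $2\le\dim W_k\le m+s-1$. Linear programming computes $\kappa$ in polynomial time.

Under (2), the assumptions of Hori and Sekitani (2024, Theorems 5 and 6) say precisely that $\kappa=1$. Their main example is the system of ratio constraints
$$
\underline a_iv_1\le v_i\le\bar a_iv_1\quad(2\le i\le m),\qquad
\underline b_ru_1\le u_r\le\bar b_ru_1\quad(2\le r\le s). \tag{8}
$$
Table 1 lists some values of $\kappa$. Its first five rows assume $m,s\ge2$, $0<\underline a_i<\bar a_i$ and $0<\underline b_r<\bar b_r$.

**Table 1.** Values of $\kappa$.

| Assurance region | $\kappa$ |
|---|---|
| All constraints of (8) | $1$ |
| One upper bound on an input weight omitted | $s+1$ |
| One upper bound on an output weight omitted | $m+1$ |
| One lower bound omitted | $m+s-1$ |
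| No constraints | $m+s-1$ |
| $s=1$, $m\ge2$, and $(m-1)v_i\le v_1+\dots+v_m$ for all $i$ | $2$ |

The number of ignorable items is a poor guide to $\kappa$. In the fourth row only one item is ignorable, whereas in the last row every input is.

In computational statements all numbers are rational. We write $N$ for the encoding length of $(P,Q)$, plus the largest encoding length of one observed or assessed input–output vector, plus $\lceil\log_2n\rceil$.

## 3. Closest targets for a given value of κ

The single-change property generalizes as follows.

**Theorem 1.** *For $f=f_S$, model (6) has an optimal solution with at most $\kappa$ nonzero components. The same holds for $f=f_B$ if $F_B>0$.*

The proof is in Appendix A.1. It locates an optimum at the end of an edge whose interior is inefficient, an idea known from reverse convex programming (Hillestad and Jacobsen, 1980). Here such edges are described by weights in a cone of dimension at most $\kappa$, so they can be listed.

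**Theorem 2.** *For each fixed value of $\kappa$, the score $F_S$ and a closest target can be computed in time*
$$
\bigl(n^2+n^{\lfloor\kappa/2\rfloor}\bigr)\operatorname{poly}(N),
$$
*where $m$, $s$, $P$ and $Q$ are part of the input and the polynomial depends on $\kappa$. The same bound holds for computing $\max\{F_B,0\}$, together with a closest target if $F_B>0$.*

The proof is in Appendix A.2.

## 4. Lower bounds for each assurance region

In this section the assessed unit is $\bar z=(-\mathbf 1,\mathbf 1)$. All constructed data are positive and satisfy $\bar z\in T$. Hence $\bar z$ may be added to the observed DMUs without changing $T$.

**Theorem 3.** *Let $k$ be an ignorable item of an AR. There is a constant $c>0$ such that, for every $\gamma\in(0,1)$, some data set of $2\dim W_k-2$ DMUs has the following properties.*

*(a) $F_S,F_B\ge1-\gamma$.*

*(b) Every feasible solution $d$ of (6) with fewer than $\dim W_k$ nonzero components satisfies $f_S(d),f_B(d)\le1-c$. If $k$ is an output, it also satisfies $f_S(d)\le\gamma$.*

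The proof is in Appendix C.1. Taking $\dim W_k=\kappa$ and $\gamma<c$ shows that Theorem 1 is sharp for every AR with $\kappa\ge2$. For $\kappa=1$, any inefficient unit shows sharpness. In particular, Hori and Sekitani's assumptions are necessary for the single-change property to hold on all data sets.

The same construction can encode a graph.

**Theorem 4.** *There is a polynomial-time procedure that takes an AR, an ignorable item $k$, an integer $t\ge2$ with $2t+1\le\dim W_k$, a graph, and a rational $\gamma\in(0,1)$, and returns a data set with the following properties.*

*(a) If the graph has a clique of size $t$, then $F_S,F_B\ge1-\gamma$.*

*(b) Otherwise $F_S,F_B\le1-c$, and moreover $F_S\le\gamma$ if $k$ is an output.*

*Here $c\in(0,1)$ is computable in polynomial time from the AR and $k$ alone.*

The proof is in Appendix C.2. Representing each vertex of a clique by a point on a separate convex curve is a known device; see Knauer et al. (2015). The additional task here is to make exactly the intended faces efficient under an AR that we do not choose.

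We use three standard hypotheses, through the following statements.

- FPT $\ne$ W[1]: for no computable function $\phi$ can cliques of size $t$ be detected in time $\phi(t)$ times a fixed polynomial in the size of the graph.
- The exponential time hypothesis (ETH) implies that, for some $\delta>0$, 3-colorability of graphs with $\ell$ vertices cannot be decided in time $O(2^{\delta\ell})$ (Impagliazzo et al., 2001).
- The strong exponential time hypothesis (SETH) implies that, for every $\delta>0$, satisfiability of CNF formulas with $\ell$ variables cannot be decided in time $2^{(1-\delta)\ell}$ times a polynomial in the length of the formula (Impagliazzo and Paturi, 2001).

**Corollary 5.** *(a) Let $\mathcal A$ be a recursively enumerable class of ARs. If $\kappa$ is bounded on $\mathcal A$, then $F_S$ is computable in polynomial time on $\mathcal A$. If $\kappa$ is unbounded and FPT $\ne$ W[1], then $1-F_S$ cannot be approximated within any constant factor in polynomial time on $\mathcal A$.*

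*(b) Under ETH, there is an absolute constant $c_0>0$ such that, for every fixed AR with $\kappa\ge1/c_0$, the score $F_S$ cannot be computed in time $n^{c_0\kappa}\operatorname{poly}(N)$.*

*Both parts also hold for $\max\{F_B,0\}$ in place of $F_S$.*

**Corollary 6.** *Fix $\gamma\in(0,1/2)$, let $s=2$, and let $m$ be part of the input. Under the AR*
$$
v_1\le v_i\le2v_1\quad(2\le i\le m),\qquad 0\le u_2\le2u_1, \tag{9}
$$
*it is NP-hard to distinguish $F_S\ge1-\gamma$ from $F_S\le\gamma$. The same holds without weight restrictions.*

Appendix C.3 proves both corollaries. Adding the single constraint $u_1\le u_2$ to (9) makes the problem solvable by $m+2$ LPs.

Omitting an upper bound instead gives a family on which the exponent in Theorem 2 can be tested precisely.

**Theorem 7.** *Fix $\kappa\ge5$, let $m=\kappa-1$, and let $s\ge2$ be part of the input. Consider the AR*
$$
v_1\le v_i\le2v_1\ \ (2\le i\le m),\qquad u_1\le u_r\le2u_1\ \ (2\le r<s),\qquad u_1\le u_s, \tag{10}
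$$
*whose parameter is $\kappa$. Under SETH, there is no $\delta>0$ for which $F_S$ can be computed in time $n^{\lfloor(\kappa-1)/2\rfloor-\delta}\operatorname{poly}(N)$.*

The proof, in Appendix C.4, uses the split-and-list method of Williams (2005) and Pătraşcu and Williams (2010). For odd $\kappa\ge5$, Theorems 2 and 7 give the same exponent, $(\kappa-1)/2$.

## 5. An illustrative example

Take (9) with $m=2$, so that $\kappa=3$. Let the observed vectors $(x_1,x_2;y_1,y_2)$ be
$$
(8,9;10,11),\qquad(7,10;10,111),\qquad(10,8;10,111),
$$
and assess $(10,10;10,10)$. The cone $C$ has six extreme rays with $u\ne0$. For positive outputs, they describe $T$ by
$$
\varphi_1:=x_1+x_2-1.7y_1\ge0,\qquad \varphi_2:=x_1+2x_2-2.6y_1\ge0, \tag{11}
$$
$$
y_2\le1.1y_1+100(\varphi_1+\varphi_2), \tag{12}
$$
$$
\frac{y_1+2y_2}{232}\le\min\Bigl\{\frac{x_1+x_2}{17},\ \frac{2x_1+3x_2}{44},\ \frac{x_1+2x_2}{26}\Bigr\}. \tag{13}
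$$
By (4), a point is efficient exactly when (12) or (13) is tight. The SBM objective at a target is $(x_1+x_2)/(y_1+y_2)$.

If (13) is tight, then (11) and $y_1\ge10$ give $y_1+2y_2>226$, so the objective is below $20/113$. If (12) is tight, the objective is
$$
\frac{1.7y_1+\varphi_1}{2.1y_1+100(\varphi_1+\varphi_2)}\le\frac{17}{21},
$$
with equality exactly when $\varphi_1=\varphi_2=0$. The closest targets are therefore $\lambda(8,9;10,11)$ for $1\le\lambda\le10/9$. Each changes at least three items.

A target on (12) always changes $y_2$. Those that change at most one further item form three segments, and comparing their endpoints gives the second row of Table 2. The last row shows what the $m+s$ single-item LPs return when used outside their assumptions.

**Table 2.** Targets for $(10,10;10,10)$.

| Method | Target | Objective | Efficient |
|---|---|---|---|
| Model (6) | $(8,9;10,11)$ | $17/21\approx0.810$ | yes |
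| Best with at most two changes | $(10,10;150/13,665/13)$ | $52/163\approx0.319$ | yes |
| Single-item LPs | $(10,10;150/13,10)$ | $13/14\approx0.929$ | no |

## 6. Conclusion

The single-change property of Hori and Sekitani (2024) is the case $\kappa=1$ of a bound that is sharp for every AR satisfying (1) and (2). Polynomial solvability extends to bounded $\kappa$. Unless FPT = W[1], it extends to no other recursively enumerable class of such ARs. An AR that lacks one lower bound has the same value of $\kappa$ as no AR at all.

For even $\kappa\ge6$, the exponents in Theorems 2 and 7 differ by one. Theorem 7 also lets the number of outputs grow, so for a single fixed AR the exponent is determined only up to a constant factor, under ETH. Variable returns to scale, zeros in the data, and restrictions linking input weights to output weights have not been treated.

## Appendix A. Proofs of Theorems 1 and 2

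### A.1. Proof of Theorem 1

Let $K=\{d\ge0\mid z+d\in T\}$, and take a positive $(v^+,u^+)\in W$. Since the data are positive,
$$
v\in V\setminus\{0\}\ \Longrightarrow\ (v,\delta u^+)\in C\text{ for all small }\delta>0. \tag{A.1}
$$
In particular, $C$ contains a positive vector, so $K$ is a polytope. A maximizer of $\|d\|_1$ over $K$ is feasible for (6). By (4), the feasible set is a union of faces of $K$. Hence the optimal value $F$ is attained.

The set $\{d\ge0\mid f(d)<F\}$ is convex. For $f_S$, it is defined by a linear inequality. For $f_B$, it is defined by requiring $g_-(d)$ to be less than $F$ times the harmonic mean of the numbers $1+d_r^+/y_r$; this mean is concave, and $F>0$. Consequently, some vertex $d^*$ of $K$ is optimal. We may assume $d^*\ne0$.

The derivative of $f$ at $d^*$ in the direction $-d^*$ is positive. For $f_S$, this follows from $f_S(\theta d^*)=(1-\theta a)/(1+\theta b)$, where $a,b\ge0$ and $a+b>0$. For $f_B$, all partial derivatives are negative because $g_-(d^*)>0$.

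Since $0\in K$, the vector $-d^*$ is a nonnegative combination of edge directions at $d^*$. Thus $f$ initially increases along some edge. Choose $d'$ in the relative interior of that edge with $f(d')>F$, and put
$$
G=C(z+d'),\qquad S=\{i\mid d'_i>0\}.
$$
The affine hull of the edge is determined by the constraints tight at $d'$. It is therefore
$$
\Lambda(G,S)=\{d\mid d_i=0\ (i\notin S),\ \ w(z+d)=0\ (w\in G)\}. \tag{A.2}
$$
As this is a line, $|S|\le\dim G+1$. The support of $d^*$ lies in $S$, so we are done if $G=\{0\}$.

Suppose $G\ne\{0\}$, and write $z+d'=(-x',y')$, where $y'>0$. This point is inefficient because $f(d')>F$. Hence $G$ contains no positive vector. Being a convex cone of nonnegative vectors, $G$ lies in some $W_k$.

Let $(v,u)\in G$ be nonzero. If $v=0$, then $uy_1\le0$ forces $u=0$, a contradiction. If $u=0$, then $vx'=0$, whereas (A.1) gives $vx'\ge\delta u^+y'>0$. Thus $v\ne0$ and $u\ne0$, and $k$ is ignorable.

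Finally, $(0,u)\in W_k$ is not orthogonal to $z+d'$, while all of $G$ is. Therefore $\dim G\le\dim W_k-1$ and $|S|\le\kappa$. ∎

### A.2. Proof of Theorem 2

We use two standard facts.

- In fixed dimension $D$, a polytope given by $M$ inequalities has $O(M^{\lfloor D/2\rfloor})$ faces (McMullen, 1970). Their affine hulls can be listed in time $M+M^{\lfloor D/2\rfloor}$, up to a factor polynomial in $\log M$ and the length of one inequality (Chazelle, 1993, with symbolic perturbation for degenerate inputs).
- An LP with $M$ inequalities can be solved in time $M$ times a polynomial in the number of variables and the lengths of one inequality and the objective. This is the ellipsoid method with separation by inspection (Grötschel et al., 1988).

For a face $G$ of $C$, define
$$
J(G)=\{j\mid wz_j=0\text{ for all }w\in G\},\qquad T_G=\operatorname{cone}\{z_j\mid j\in J(G)\}-W^*\subseteq T.
$$
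Suppose that $z'$ is orthogonal to $G$ and $z'\le z''\in T$. For $w\in G$, we have $0=wz'\le wz''\le0$. Thus a representation $z''=\sum_j\lambda_jz_j-g$ as in (3) can use only indices in $J(G)$. It follows that
$$
\{z''\in T\mid z''\ge z'\}=\{z''\in T_G\mid z''\ge z'\}. \tag{A.3}
$$
The face $G$ in Appendix A.1 has $J(G)\ne\emptyset$. Indeed, $z+d'\in T_G$, and $z+d'\notin-W^*$ because $u^+y'>0$.

For every ignorable $k$ and every $j$, list the nonempty faces of
$$
\{w\in C\cap W_k\mid wz_j=0,\ w\mathbf 1=1\}.
$$
The function $w\mapsto wz_j$ does not vanish identically on $W_k$, so this polytope has dimension at most $\kappa-2$. It has $O(n+N)$ defining inequalities. The cones over its nonempty faces are exactly the nonzero faces $G$ of $C\cap W_k$ with $j\in J(G)$.

Sort the listed faces by their linear spans, written in reduced echelon form. This produces each such $G$ together with $J(G)$ within the claimed time, and
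$$
\sum_G|J(G)|\le n^{\lfloor\kappa/2\rfloor}\operatorname{poly}(N). \tag{A.4}
$$
Add $G=\{0\}$, for which $|J(G)|=n$, to the list.

For each listed $G$ and each $S$ with $|S|\le\kappa$, test whether $\Lambda(G,S)$ is a line. If so, find the endpoints of $\Lambda(G,S)\cap K$, when it is nonempty, by two LPs. Test each endpoint for efficiency by maximizing the sum of further slacks.

By (A.3), all these LPs may use $T_G$ instead of $T$. Their duals have $O(m+s)$ variables and $O(|J(G)|+N)$ inequalities, so each costs $|J(G)|\operatorname{poly}(N)$. There are at most $(m+s+1)^\kappa$ sets $S$. Hence (A.4) gives the stated running time.

Return the best efficient candidate, including $d=0$ if $z$ is efficient. Appendix A.1 shows that an optimum is among the candidates for $f_S$, and also for $f_B$ when $F_B>0$. If no efficient candidate has $f_B>0$, then $\max\{F_B,0\}=0$. ∎

## Appendix B. Construction of the data

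### B.1. Scores and slacks

For the unit $\bar z$ and $0\le\delta\le1$, we have
$$
0\le d\le\delta\mathbf 1\ \Longrightarrow\ f_S(d),f_B(d)\ge\frac{1-\delta}{1+\delta}\ge1-2\delta. \tag{B.1}
$$
For $\Delta>0$, put $c(\Delta)=\Delta/\bigl((m+s)(m+s+\Delta)\bigr)$. If $d\ge0$ and $\|d\|_1\ge\Delta$, then
$$
f_S(d)\le\frac{m+s}{m+s+\Delta}\le1-c(\Delta),\qquad f_B(d)\le1-c(\Delta). \tag{B.2}
$$
The first bound follows from $(1-a)/(1+b)\le1/(1+a+b)$ for $a,b\ge0$. For the last, some slack is at least $\Delta/(m+s)$. This makes one of the two factors of $f_B$ at most $1-c(\Delta)$, while $g_-\le1$ and the output factor lies in $(0,1]$.

### B.2. Realizing a point configuration

Fix an ignorable item $k$, and let $L=\operatorname{span}W_k$ and $q=\dim W_k-2$. Note that $e_k\in L^\perp$.

The cone $W_k$ is the product of a nonzero cone of input weights and a nonzero cone of output weights. Choose $\bar v$ and $\bar u$ in their relative interiors, each with component sum $1/2$. Put $\bar w=(\bar v,\bar u)$ and $a_0=(-\bar v,\bar u)$. Then
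$$
a_0\bar z=\bar w\mathbf 1=1,\qquad a_0\mathbf 1=\bar w\bar z=0.
$$
Choose a basis $a_1,\dots,a_q$ of $\{a\in L\mid a\bar z=a\mathbf 1=0\}$, scaled so that $\bar w\pm a_i\in W_k$. This inclusion also holds for $i=0$. Hence
$$
|a_id|\le\bar wd\qquad(d\ge0,\ 0\le i\le q). \tag{B.3}
$$
Let $A$ have rows $a_1,\dots,a_q$, and choose a matrix $B$ with $AB=I$ and $a_0B=\bar wB=0$. The linear map
$$
\Pi z=(a_0z)\bar z+(\bar wz)\mathbf 1+BAz
$$
satisfies $\Pi\bar z=\bar z$ and $z-\Pi z\in L^\perp$.

Choose $R\ge1$ such that $\|Bp\|_\infty\le R\|p\|_\infty$ for all $p$, every positive component of $\bar w$ is at least $1/R$, and
$$
w(d-\Pi d)\le R\|d\|_1\qquad(d\ge0,\ w\in W,\ w_k=1). \tag{B.4}
$$
To obtain (B.4), maximize $w(e_i-\Pi e_i)$ over $\{w\in W\mid w_k\le1\}$ for each $i$. These LPs are bounded because their objectives vanish on the recession cone $W_k$. All the choices above depend only on the AR and $k$. For a rational AR, linear programming and Gaussian elimination produce them in polynomial time.

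A *configuration* is a finite family of points $(\tau_j,p_j)\in[0,1]\times[-H,H]^q$, where $H\ge3q$, each carrying a *lift* $\eta_j\in L^\perp$. It must include the $2q+1$ *frame points*
$$
(0,0),\qquad(0,\pm3qe_i)\quad(1\le i\le q),
$$
each with lift $he_k$. We take $h=1/2$ if $k$ is an input and allow any $h\ge1/2$ if $k$ is an output. The convex hull of the frame contains $\{0\}\times[-3,3]^q$.

For $0<\epsilon\le1/(4+4RH)$, define the data by
$$
z_j=\zeta(\tau_j,p_j)+\eta_j,\qquad \zeta(\tau,p)=\bar z+\epsilon(\tau\mathbf 1+Bp). \tag{B.5}
$$
We have $\|\zeta(\tau_j,p_j)-\bar z\|_\infty\le1/4$. Every lift used below has input components at most $1/2$ and output components at least $-1/2$, so the data are positive. Also, $\bar z\in T$ because $\bar z+he_k$ is a data point.

Call $(\alpha,\beta)$ a *roof* if
$$
|\alpha|\le3/2,\qquad\|\beta\|_1\le1/2,\qquad\tau_j\le\alpha+\beta p_j\ \text{ for all }j.
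$$
A point *touches* the roof if its inequality is tight. The weight $w(\alpha,\beta)=\bar w-\epsilon\alpha a_0-\beta A$ satisfies
$$
w(\alpha,\beta)z_j=\epsilon(\tau_j-\alpha-\beta p_j)\le0. \tag{B.6}
$$
Since $\epsilon|\alpha|+\|\beta\|_1<1$, this weight is a convex combination of $\bar w$ and the vectors $\bar w\pm a_i$, with positive coefficient on $\bar w$. It therefore lies in the relative interior of $W_k$, and in $C$.

A *cover* of $(\tau,p)$ is a vector $\lambda\ge0$ with $\sum_j\lambda_j=1$, $\sum_j\lambda_jp_j=p$ and $\sum_j\lambda_j\tau_j\ge\tau$.

**Lemma 8.** *Consider the data (B.5).*

*(a) If $d\ge0$ and $\bar z+d\in T$, then $\bar wd\le2\epsilon$ and $\theta:=1+a_0d\ge1/2$. The point $(\tau,p)=(\bar wd,Ad)/(\epsilon\theta)$ lies in the convex hull of the configuration, and $\|p\|_\infty\le1$.*

*(b) If moreover $\bar z+d\in\partial^s(T)$, there is a $w\in W$ with $w_k=1$ such that every cover $\lambda$ of $(\tau,p)$ satisfies*
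$$
\sum_j\lambda_j\,w\eta_j\le2R\|d\|_1.
$$

*(c) Suppose that the points touching some roof, indexed by $J$, are affinely independent. Let $g\in W^*\cap L^\perp$ satisfy $w^+g=0$ for some positive $w^+\in W$; in particular, $g=0$ is allowed. Then $z'-g\in\partial^s(T)$ for every $z'\in\operatorname{conv}\{z_j\mid j\in J\}$.*

*Proof.* (a) The roof $(1,0)$ gives $\bar wd\le\epsilon\theta$, and (B.3) gives $|\theta-1|\le\bar wd$. Since $\epsilon\le1/4$, we obtain $\bar wd\le2\epsilon$, $\theta\ge1/2$ and $\|p\|_\infty\le\tau\le1$.

Let $\psi(p')$ be the largest $\tau'$ for which $(\tau',p')$ lies in the convex hull of the configuration. This function is concave, takes values in $[0,1]$, and has a domain containing $[-3,3]^q$. Let $\beta$ be a supergradient at $p$, and put $\alpha=\psi(p)-\beta p$. Then
$$
0\le\psi(p-2\operatorname{sign}\beta)\le\psi(p)-2\|\beta\|_1.
$$
Thus $\|\beta\|_1\le1/2$ and $|\alpha|\le3/2$, so $(\alpha,\beta)$ is a roof. The inequality $w(\alpha,\beta)(\bar z+d)\le0$ now reads $\tau\le\psi(p)$. Both $(0,p)$ and $(\psi(p),p)$ lie in the convex hull, and hence so does $(\tau,p)$.

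(b) Take a positive $w\in C(\bar z+d)$, scaled so that $w_k=1$. For any cover,
$$
\Pi(\bar z+d)=\theta\,\zeta(\tau,p)\le\theta\sum_j\lambda_j(z_j-\eta_j).
$$
Using $wz_j\le0$ and (B.4), we obtain
$$
0=w\Pi(\bar z+d)+w(d-\Pi d)\le-\theta\sum_j\lambda_j\,w\eta_j+R\|d\|_1.
$$
The claim follows from $\theta\ge1/2$.

(c) Let $w$ be the weight of the roof. The vectors $(a_0z_j,\bar wz_j,Az_j)=(1,\epsilon\tau_j,\epsilon p_j)$, $j\in J$, are linearly independent. Hence some $w'\in L$ satisfies $w'z_j=w^+z_j$ for all $j\in J$.

For small $\delta>0$, we have $w-\delta w'\in W_k$. Thus $w''=(w-\delta w')+\delta w^+$ is a positive vector of $W$. It satisfies $w''z_j=0$ for $j\in J$ and, by (B.6), $w''z_j<0$ for all other $j$ when $\delta$ is small. Also $w''g=0$. Since $z'-g\in T$, criterion (4) applies. ∎

### B.3. A configuration for t choices

Let $t\ge2$, $2t-1\le q$, $H\ge5q$ and $\nu\ge1$, and put $\sigma=1/(8qR\nu)$. Let $o_1,\dots,o_{t-1}$ be the unit vectors of $\mathbb R^{t-1}$, and let $o_t=-\mathbf 1$. For $1\le l\le t$, define
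$$
\pi_l(\xi)=\bigl(1-\sigma^2\xi^2;\ Ho_l,\ \sigma\xi e_l,\ 0\bigr)\in\mathbb R\times\mathbb R^{t-1}\times\mathbb R^t\times\mathbb R^{q-2t+1}.
$$
The *nodes of class $l$* are $\pi_l(1),\dots,\pi_l(\nu)$. Some pairs of nodes from different classes may be declared *conflicts*. A *selection* consists of one node from each class and contains no conflict.

The configuration consists of the nodes, the frame, the midpoints of all conflicts, and the *separators*
$$
\pi_l(\xi)-(\sigma^2/4;0),\qquad 1\le l\le t,\quad 2\xi\in\{2,\dots,2\nu\}.
$$
Every point other than a node has lift $he_k$. The lifts of the nodes will be specified in each application.

**Lemma 9.** *(a) Every selection is affinely independent and is exactly the set of points touching some roof. Its barycenter $(\tau,p)$ satisfies $0\le\zeta(\tau,p)-\bar z\le2\epsilon\mathbf 1$.*

*(b) Every $(\tau,p)$ in the convex hull of the configuration with $\|p\|_\infty\le1$ has a cover of one of two kinds:*

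*(i) the total weight outside the nodes is at least $1/H$;*

*(ii) the nodes of positive weight form a selection, and each of their weights differs from $1/t$ by less than $5/H$.*

*Proof.* (a) Let the selected nodes be $\pi_l(\xi_l)$. Their blocks $\sigma\xi_le_l$ show that they are independent. Define $\beta=(\beta',\beta'',0)$ and $\alpha$ by
$$
\alpha=1+\frac{\sigma^2}{t}\sum_l\xi_l^2,\qquad
\beta'_l=\frac{1+\sigma^2\xi_l^2-\alpha}{H}\ \ (l<t),\qquad
\beta''_l=-2\sigma\xi_l\ \ (l\le t).
$$
Then $\alpha+H\beta'o_l=1+\sigma^2\xi_l^2$ for all $l$, including $l=t$. The gap $\alpha+\beta p-\tau$ at $\pi_l(\xi)$ is therefore $\sigma^2(\xi-\xi_l)^2$. It vanishes at the selected nodes and is positive at all other nodes, separators and midpoints of conflicts.

Moreover, $1\le\alpha\le3/2$ and $\|\beta\|_\infty\le2\sigma\nu\le1/(4q)$. Thus $\|\beta\|_1\le1/4$, and the gap at each frame point is at least $1/4$. This gives the required roof.

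At the barycenter, $1/2\le\tau\le1$. Since $\sum_lo_l=0$, we also have $\|Bp\|_\infty\le R\sigma\nu\le1/8$. The last assertion follows.

(b) Choose a cover that maximizes the total weight $\rho$ outside the nodes. Suppose two distinct nodes $\pi_l(\xi)$ and $\pi_l(\xi')$ have positive weight. Move equal amounts of their weight to the separator of class $l$ at $(\xi+\xi')/2$. This preserves $\sum_j\lambda_jp_j$ and, since $|\xi-\xi'|\ge1$, does not decrease $\sum_j\lambda_j\tau_j$. It increases $\rho$, a contradiction. Similarly, weight on both nodes of a conflict could be moved to its midpoint. Hence the nodes of positive weight contain no conflict and at most one node of each class.

Let $\mu_l$ be the weight on the nodes of class $l$, and suppose $\rho<1/H$. For $l<t$, the $l$th coordinate of $p$ gives
$$
H|\mu_l-\mu_t|\le1+H\rho<2.
$$
Any two of the $\mu_l$ thus differ by less than $4/H$, and their mean is $(1-\rho)/t$. Hence $|\mu_l-1/t|<5/H\le1/t$. In particular, every $\mu_l$ is positive, so the cover is of kind (ii). ∎

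## Appendix C. Proofs of Theorems 3, 4 and 7 and Corollaries 5 and 6

### C.1. Proof of Theorem 3

Let $\Sigma\subset\mathbb R^{q+1}$ be the union of the subspaces spanned by at most $q$ of the vectors $(\bar w_i,Ae_i)$. It is a finite union of proper linear subspaces. We can therefore choose $p^0$ with $\|p^0\|_\infty\le1/R$ and $(1,p^0)\notin\Sigma$. Let $\delta_0>0$ be the distance from $(1,p^0)$ to $\Sigma$ in the maximum norm.

Take $H=3q+1$ and $\epsilon\le\min\{1/(4+4RH),\ \gamma/(14R^2)\}$. Use the frame and the single further point $(1,p^0)$, with lift $5R^2\epsilon e_k$. This gives $2q+2$ DMUs, and $5R^2\epsilon\le1/2\le h$.

Only $(1,p^0)$ touches the roof $(1,0)$, so its DMU is efficient by Lemma 8(c). Its slack vector is
$$
\epsilon(\mathbf 1+Bp^0)+5R^2\epsilon e_k\in[0,7R^2\epsilon]^{m+s}.
$$
Now (B.1) proves (a).

Let $d$ be feasible for (6) with at most $q+1$ nonzero components. Every lift is a multiple of $e_k$ with coefficient at least $5R^2\epsilon$. Lemma 8(b) therefore gives $\|d\|_1>2R\epsilon$. By Lemma 8(a), the components $d_i$ with $\bar w_i>0$ sum to at most $2R\epsilon$. Thus $d_i>0$ for some $i$ with $\bar w_i=0$.

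For this $i$, (B.3) gives $Ae_i=0$. At most $q$ components of $d$ therefore contribute to the point $(\tau,p)$ of Lemma 8, so $(\tau,p)\in\Sigma$.

Write $(\tau,p)$ as a convex combination of the configuration. The weight on the frame is $1-\tau$, so
$$
\delta_0\le\|(\tau,p)-(1,p^0)\|_\infty\le2H(1-\tau).
$$
Applying Lemma 8(b) to this combination gives $\|d\|_1\ge h\delta_0/(4RH)$. By (B.2), part (b) holds with $c=c(\delta_0/(8RH))$. If $k$ is an output, taking $h$ sufficiently large also gives $f_S(d)\le\gamma$. ∎

### C.2. Proof of Theorem 4

Let the graph have vertices $1,\dots,\nu$. Use Appendix B.3 with
$$
H=5q,\qquad\epsilon=\min\{\gamma/4,\ 1/(4+4RH)\},
$$
and give the nodes lift zero. For $l\ne l'$, declare $\pi_l(\xi)$ and $\pi_{l'}(\xi')$ a conflict unless $\xi$ and $\xi'$ are distinct and adjacent. Selections then correspond to ordered cliques of size $t$.

Put $h=1/2$ if $k$ is an input and $h=2RH(m+s)/\gamma$ otherwise. There are $O(t^2\nu^2+q)$ DMUs, and the construction takes polynomial time.

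If a clique exists, Lemmas 9(a) and 8(c) give a feasible $d\le2\epsilon\mathbf 1$. By (B.1), both scores are at least $1-\gamma$.

If no clique exists, let $d$ be any feasible solution. By Lemmas 8(a) and 9(b), its point $(\tau,p)$ has a cover of kind (i). Lemma 8(b) gives $\|d\|_1\ge h/(2RH)$. By (B.2), both scores are at most $1-c$, where $c=c(1/(4RH))$. If $k$ is an output, then $\|d\|_1\ge(m+s)/\gamma$, so $F_S\le\gamma$. ∎

### C.3. Proofs of Corollaries 5 and 6

The bounded case of Corollary 5(a) is Theorem 2. For the unbounded case, we use the enumeration argument familiar from Grohe (2007). Given a graph and $t\ge2$, enumerate $\mathcal A$ until an AR with $\kappa\ge2t+1$ appears. The time needed is a computable function of $t$. If $1-F_S$ can be approximated within a factor $\varrho\ge1$, apply Theorem 4 with $\gamma=c/(2\varrho^2)$. The approximation distinguishes its two cases. A polynomial-time approximation would therefore imply FPT = W[1].

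For Corollary 5(b), let $\delta$ be the constant for 3-colorability, and choose $0<c_0\le1/5$ with $3^{9c_0}<2^\delta$. Fix an AR with $\kappa\ge1/c_0$, and put $t=\lfloor(\kappa-1)/2\rfloor\ge\kappa/3$. With $\gamma=c/2$, Appendix C.2 converts a graph with $\nu$ vertices into data with $n=O(\nu^2)$ and $N=O(\log\nu)$ in time $O(\nu^3)$. An algorithm of the excluded kind would thus detect $t$-cliques in time $O(\nu^{3c_0\kappa})$.

Now apply the standard reduction from 3-colorability (see Cygan et al., 2015). Split the $\ell$ vertices of a graph into $t$ nearly equal blocks. Create one vertex for each proper coloring of a block, and join compatible colorings of different blocks. The new graph has $\nu\le t3^{\lceil\ell/t\rceil}$ vertices and has a $t$-clique exactly when the original is 3-colorable. The total time is $O(3^{9c_0\ell})$, contradicting ETH. Both arguments apply unchanged to $\max\{F_B,0\}$.

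For Corollary 6, we may assume that $\gamma$ is rational. Under (9), and also without restrictions, the second output is ignorable and $\dim W_k=m+1$. Given a graph and $t\ge2$, take $m=2t$ and apply Theorem 4. This is a polynomial reduction from the clique problem. ∎

### C.4. Proof of Theorem 7

Let $t=\lfloor(\kappa-1)/2\rfloor\ge2$. Take a CNF formula with $M\ge1$ clauses and $\ell$ variables, adding dummy variables so that $t$ divides $\ell$. Split the variables into $t$ equal blocks, and number the assignments of each block by $1,\dots,\nu$, where $\nu=2^{\ell/t}$.

Use (10) with $s=Mt+2$, and let $k$ be the first output. Then $W_k=V\times\operatorname{cone}\{e_s\}$ and $q=\kappa-2\ge2t-1$. Every vector supported on outputs $1,\dots,s-1$ belongs to $L^\perp$. Use Appendix B.3 without conflicts, so that selections correspond to assignments of all variables.

Label the outputs $r=2,\dots,s-1$ by the pairs consisting of a clause and a block. If $r$ has label $(\mathcal C,i)$, put $\chi_{l\xi}(r)=0$ in either of the following cases:

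- $l<i$, and assignment $\xi$ of block $l$ satisfies $\mathcal C$;
- $l=i$, and assignment $\xi$ of block $l$ does not satisfy $\mathcal C$.

Put $\chi_{l\xi}(r)=1$ otherwise. For a selection $(\xi_1,\dots,\xi_t)$, define
$$
\Gamma(r)=\sum_l\chi_{l\xi_l}(r)-t+1.
$$
Then $\Gamma(r)=1$ if $i$ is the first block that satisfies $\mathcal C$, and $\Gamma(r)\le0$ otherwise. The number of outputs with $\Gamma(r)=1$ is thus the number of satisfied clauses.

Set $\omega=1/(2Mt^2)$ and $H=h=5q/\omega$. Define the lift $\eta_{l\xi}$ of the node $\pi_l(\xi)$ by the following identity in $w=(v,u)$:
$$
w\eta_{l\xi}=\omega\Bigl[Mu_1-\sum_{r=2}^{s-1}(u_r-u_1)\bigl(t\chi_{l\xi}(r)-t+1\bigr)\Bigr].
$$
This lift lies in $L^\perp$. Since $|t\chi_{l\xi}(r)-t+1|\le t-1$, its components have absolute value at most $1/2$. For the same reason, $|w\eta_{l\xi}|\le1/2$ whenever $w\in W$ and $u_1=1$.

Let $g$ be the mean lift of a selection that leaves $M'$ clauses unsatisfied. For every $w\in W$, the bounds $0\le u_r-u_1\le u_1$ give
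$$
wg=\omega\Bigl[Mu_1-\sum_{r=2}^{s-1}(u_r-u_1)\Gamma(r)\Bigr]\ge\omega u_1M'. \tag{C.1}
$$
Equality holds for the positive weight $w^+\in W$ that has $u_r=2$ where $\Gamma(r)=1$ and all other components equal to 1.

Suppose the formula is satisfiable, and take a selection with $M'=0$. Then $g\in W^*\cap L^\perp$ and $w^+g=0$. By Lemmas 9(a) and 8(c), the image under $\zeta$ of its barycenter is efficient. Hence (B.1) gives $F_S\ge1-4\epsilon$.

Suppose the formula is unsatisfiable. For any feasible $d$, take $w$ from Lemma 8(b), so that $u_1=1$, and take a cover from Lemma 9(b). A cover of kind (i) satisfies
$$
\sum_j\lambda_j\,w\eta_j\ge\frac hH-\frac12\ge\frac\omega2.
$$
For a cover of kind (ii), the points other than nodes contribute nonnegatively, and (C.1) gives
$$
\sum_j\lambda_j\,w\eta_j\ge\omega-t\cdot\frac5H\cdot\frac12\ge\frac\omega2.
$$
In both cases $\|d\|_1\ge\omega/(4R)$. By (B.2), $F_S\le1-c(\omega/(4R))$.

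With $\epsilon=\min\{1/(4+4RH),\ c(\omega/(4R))/8\}$, the score decides satisfiability. The construction has $n=O(\nu)$, and $N$ is polynomial in the length of the formula. An algorithm with running time $n^{t-\delta}\operatorname{poly}(N)$ would therefore decide satisfiability in time $\nu^{\max\{1,t-\delta\}}$ times a polynomial. Since $\nu^t=2^\ell$ and $t\ge2$, this contradicts SETH. ∎
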